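# A short proof of adaptive efficiency for discretely observed ergodic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galtchouk and Pergamenshchikov (2022) showed that a sequential model selection estimator of the drift of a discretely observed ergodic diffusion attains the Pinsker constant when the regularity and the diffusion coefficient are unknown. We give a short self-contained proof for the same estimator, including the lower bound and the sharp oracle inequality. It needs no geometric ergodicity, no concentration theory for Markov chains and no localization of the prior distribution. It also covers regularity one and improves the oracle inequality. Three points of the printed statement need correction, and we make them explicit.

**Keywords** Asymptotic efficiency · Discrete time data · Drift estimation · Pinsker constant · Sharp oracle inequality · van Trees inequality

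**Mathematics Subject Classification** Primary 62G08; Secondary 62G20 · 62M05

# 1 Introduction

## 1.1 Problem

Let

$$dy_t=S(y_t)\,dt+b(y_t)\,dW_t,\qquad t\ge0, \tag{1.1}$$

where $y_0$ is fixed, $W$ is a Wiener process for a filtration $(\mathcal F_t)$, and $\vartheta=(S,b)$ is unknown. The process is observed at the times $t_j=j\delta$, $j\le N=[T/\delta]$. The risk of a drift estimator on an interval $[x_0,x_1]$ of length $\check x$ is

$$\mathcal R_\vartheta(\widehat S)=\mathbf E_\vartheta\|\widehat S-S\|^2,\qquad \|f\|^2=\int_{x_0}^{x_1}f^2(x)\,dx .$$

We write GP for Galtchouk and Pergamenshchikov (2022). Its main result (Theorems 5.3–5.5) is that one data-driven procedure is asymptotically minimax, with the exact constant, over all Sobolev balls of order $k\ge2$. Our aim is to prove this from textbook facts.

## 1.2 Motivations

Exact minimax constants originate with Pinsker (1980). For continuously observed diffusions they were obtained by Dalalyan and Kutoyants (2002) and Dalalyan (2005) under a weighted risk, and by Galtchouk and Pergamenshchikov (2011) under the risk above with $b\equiv1$.

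For discrete data and unknown $b$, the only proof known to us is that of GP. It rests on several earlier papers of the same authors. Uniform geometric ergodicity (2014) gives a concentration inequality for the sampled process (2013), which gives the properties of the sequential estimators (2015). The estimator of $b^2$ is analysed in a preprint (2019). The lower bound is imported from the 2011 paper, where the prior is built on a growing number of small intervals and its mass outside the Sobolev ball is handled separately. None of these results is used below.

The printed statement of GP omits an upper restriction on the sampling rate and the centring of the estimator. Each omission makes it false (Remark 5.2). Its grid condition also contains a misprint (Remark 3.1). In all three cases our hypotheses include the version that the authors give in GP or in the papers it relies on.

## 1.3 Key ideas

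*Sampling is treated pathwise.* Between two observations the path moves much less than the width of a kernel window. Each discrete count therefore lies between two continuous occupation times, and Itô's formula controls these through the Poisson equation. The last device is classical; see Galtchouk and Pergamenshchikov (2007) and Aeckerle-Willems and Strauch (2018).

*One random variable controls model selection.* We compare the loss and the cost function with the same conditional risk, in the tradition of Li (1987), Kneip (1994) and Cavalier et al. (2002). The Gaussian Poincaré inequality bounds all the fluctuations.

*The prior is a single trigonometric series multiplied by the local noise level.* A smooth cut-off confines it to the Sobolev ball, and the van Trees argument is applied at each point $x$. For that argument and its use on ellipsoids see Gill and Levit (1995) and Belitser and Levit (1995). Prior variances proportional to the local noise variance appear, interval by interval, in Galtchouk and Pergamenshchikov (2011). Cut-off Gaussian priors occur in other van Trees bounds, for example in Rubin (2026).

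## 1.4 Organization of the paper

Sections 2–4 describe the procedure and its regression model. Section 5 states the theorems. Sections 6 and 7 study the conditional risk, and Sect. 8 proves the theorems. The estimates on the diffusion are in the Appendix.

# 2 Truncated sequential estimation method

Fix $L\ge1$, $M>0$, $x_*>|x_0|+|x_1|$ and $0<b_{\min}\le b_{\max}$. We use the following classes from GP.

- $\Sigma_{L,M}$ consists of all $S\in C^1(\mathbb R)$ with $|S|+|\dot S|\le M$ for $|x|\le x_*$ and $-L\le\dot S\le-1/L$ for $|x|\ge x_*$.
- $\mathcal B$ consists of all $b\in C^2(\mathbb R)$ with $|b|\ge b_{\min}$ and $\max(|b|,|\dot b|,|\ddot b|)\le b_{\max}$.
- $W^0_{k,r}$ consists of all $k$ times differentiable $f$ on $\mathbb R$ that vanish outside $[x_0,x_1]$ and satisfy $\|f\|_W^2:=\sum_{i=0}^k\|f^{(i)}\|^2\le r$.

For a fixed $S_0\in\Sigma_{L,M}$ put

$$\Theta_{k,r}=(S_0+W^0_{k,r})\times\mathcal B\ \subset\ \Theta=(\Sigma_{L,M}+W^0_{1,r})\times\mathcal B .$$

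For $\vartheta\in\Theta$, Eq. (1.1) has a weak solution, unique in law, by the Lipschitz case and Girsanov's theorem.

Throughout, $T$ is large. The positive constants $c,C$ and the symbols $O,o$ are uniform in $\vartheta\in\Theta$. An event is *negligible* if its probability is $o(T^{-p})$ for every $p$.

Let $K=[x_0-1,x_1+1]$. The definitions give

$$|S(x)|\le C(1+|x|),\qquad S(x)\operatorname{sgn}x\le C-|x|/L,\qquad \int_K\dot S^2\le C. \tag{2.1}$$

The invariant density $q=q_\vartheta$ is proportional to $b^{-2}(x)\exp\int_0^x2S/b^2$. The function $2Sb^{-2}\operatorname{sgn}x$ is at most $-1$ outside a fixed compact set and is bounded on that set. Hence $q$ is uniformly Lipschitz and lies between $c$ and $C$ on any fixed compact set, and

$$q(y)\le Cq(x)e^{-|y-x|}\quad\text{if } 0\le x\le y\ \text{ or }\ y\le x\le0. \tag{2.2}$$

We now recall the estimators of GP. Take $5/6<\gamma<1$, positive functions $l_T$ and $\upsilon_T$, and set

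$$\delta=\frac1{(T+1)l_T},\quad N_0=[N^\gamma],\quad T_0=\delta N_0,\quad h_0=T_0^{-1/2},\quad h=T^{-1/2}.$$

Write $\chi_j(z,a)=\mathbf 1\{|y_{t_{j-1}}-z|\le a\}$ and $\Delta_jy=y_{t_j}-y_{t_{j-1}}$. Define

$$\widehat q(z)=\frac1{2N_0h_0}\sum_{j=1}^{N_0}\chi_j(z,h_0),\qquad H(z)=h(N-N_0)\big(2\widetilde q(z)-\upsilon_T\big),$$

where $\widetilde q$ is the projection of $\widehat q$ on $[\upsilon_T^{1/2},\upsilon_T^{-1/2}]$.

After time $T_0$, visits to $[z-h,z+h]$ are used until their number reaches $H(z)$, the last one with a fractional weight. Thus, for $N_0<j<N$,

$$w_j(z)=\chi_j(z,h)\,\min\Big\{1,\Big(H(z)-\sum_{N_0<i<j}\chi_i(z,h)\Big)_+\Big\}^{1/2}.$$

We have $\sum_jw_j^2(z)\le H(z)$, with equality on $\Gamma(z)=\{\sum_{N_0<j<N}\chi_j(z,h)\ge H(z)\}$. The sequential estimator is

$$S^*(z)=\frac{\mathbf 1_{\Gamma(z)}}{\delta H(z)}\sum_{N_0<j<N}w_j(z)\Delta_jy .$$

Let $H_0=h_0N_0/\ln(T+1)$ and $\tau(z)=\inf\{m:\sum_{j\le m}\chi_j(z,h_0)\ge H_0\}\wedge N_0$. The estimator of $b^2(z)$ is

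$$\widehat b(z)=\frac{\mathbf 1\{\tau(z)<N_0\}}{\delta H_0}\sum_{j\le\tau(z)}\chi_j(z,h_0)(\Delta_jy)^2 .$$

We need one condition on the parameters.

**A)** *As $T\to\infty$, we have $\upsilon_T\to0$ and $\upsilon_T^2\min(l_T,T_0)/\ln T\to\infty$.*

It implies $1\le T_0\le TN^{\gamma-1}$ and $\upsilon_T\ge h$. Therefore

$$N\le T^{1/(1-\gamma)},\qquad \delta H(z)\ge h\delta(N-N_0)\upsilon_T^{1/2}\ge1. \tag{2.3}$$

***Remark 2.1*** GP assume that $\upsilon_T+\ln T/(T\upsilon_T^2)+\ln T/(l_T\upsilon_T^5)\to0$. The concentration inequality behind their proof also assumes $l_T=o(\sqrt T)$; see (A.3) in Galtchouk and Pergamenshchikov (2015). If $l_T\le\sqrt T$, then $T_0\sim T^{2\gamma-1}l_T^{\gamma-1}$ eventually exceeds $\sqrt T$. So these assumptions imply **A)**.

# 3 Regression model

Let $z_l=x_0+l\check x/n$, where

$$n\text{ is odd},\qquad 2nh\le\check x,\qquad 2nh\to\check x. \tag{3.1}$$

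Put $(f,g)_n=(\check x/n)\sum_{l=1}^nf(z_l)g(z_l)$, with norm $\|\cdot\|_n$, and identify vectors with functions on the grid. With $\mathbf G_*=\bigcap_{l=1}^n\Gamma(z_l)$ and $H_l=H(z_l)$, set

$$Y_l=S^*(z_l)\mathbf 1_{\mathbf G_*},\qquad \sigma_l=\frac{b(z_l)}{\sqrt{\delta H_l}},\qquad \widehat\sigma_l=\frac{\widehat b(z_l)}{\delta H_l}.$$

The $\sigma_l$ are $\mathcal F_{T_0}$-measurable. As in GP, the stopping rule makes the noise Gaussian.

**Proposition 3.1** *There are i.i.d. $\mathcal N(0,1)$ variables $\xi_1,\dots,\xi_n$, independent of $\mathcal F_{T_0}$, such that $\xi_l=(\delta H_l)^{-1/2}\sum_jw_j(z_l)\Delta_jW$ on $\mathbf G_*$.*

***Proof*** Give $z_l$ one extra step, with index $N-1+l$ and weight $(H_l-\sum_{j<N}w_j^2(z_l))^{1/2}$. Define $\xi_l$ by the extended sum. The extra weights vanish on $\mathbf G_*$.

All weights are predictable. Almost surely no step serves two grid points, because two windows share at most an endpoint and $y_t$ has no atoms for $t>0$. Hence, for $a\in\mathbb R^n$, the sum $\sum a_l\xi_l$ is a stochastic integral starting at $T_0$ with total quadratic variation $|a|^2$. Its complex exponential martingale is bounded, so $\mathbf E_\vartheta(e^{i\sum a_l\xi_l}\mid\mathcal F_{T_0})=e^{-|a|^2/2}$. □

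**Proposition 3.2** *Under **A)** there is an event $\Omega_T\subset\mathbf G_*$, with negligible complement, on which, uniformly in $l$,*

$$Y_l=S(z_l)+g_l+\sigma_l\xi_l,\qquad \|g\|_n\le Ch, \tag{3.2}$$

$$\frac{\check x}n\sigma_l^2=(1+o(1))\frac{b^2(z_l)}{Tq(z_l)},\qquad |\widehat\sigma_l-\sigma_l^2|\le Ch_0\sigma_l^2. \tag{3.3}$$

The proof is in Appendix A.2.

***Remark 3.1*** The choice $n=2[\check x\sqrt T/4]-1$ made in GP satisfies (3.1). Their condition (3.2) prints the limit as $n/\sqrt T\to1$, which agrees with that choice only for $\check x=2$. For $\check x<2$ it contradicts $2nh\le\check x$. For $\check x>2$ it leaves gaps between the windows and multiplies the variances in (3.3) by $\check x/2$. We treat it as a misprint.

Also, their formula (2.15), read literally, takes a further square root of the last weight. This makes no difference: our proof allows any last weight in $[0,1]$.

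# 4 Model selection

Let $(\phi_j)_{j\le n}$ be orthonormal for $(\cdot,\cdot)_n$. Since $n$ is odd, one may take the trigonometric basis of $L^2[x_0,x_1]$. In that basis $\phi_1=\check x^{-1/2}$, and $\phi_{2i}$, $\phi_{2i+1}$ are $\sqrt{2/\check x}$ times the cosine and sine of $2\pi i(x-x_0)/\check x$.

Fix a known centring function $S_c\in C^1[x_0,x_1]$. Put

$$\widehat\theta_j=(Y-S_c,\phi_j)_n,\qquad \widehat V_j=(\check x/n)^2\sum_l\widehat\sigma_l\phi_j^2(z_l).$$

For $\lambda$ in a set $\Lambda\subset[0,1]^n$ with $\nu<\infty$ elements, and for $0<\rho\le1/8$, define

$$\widehat S_\lambda(x)=S_c(x)+\sum_{j=1}^n\lambda(j)\widehat\theta_j\phi_j(z_l),\qquad z_{l-1}<x\le z_l,$$

$$J_n(\lambda)=\sum_j\lambda^2(j)\widehat\theta_j^2-2\sum_j\lambda(j)(\widehat\theta_j^2-\widehat V_j)+\rho\sum_j\lambda^2(j)\widehat V_j .$$

The procedure is

$$\widehat S_*=\widehat S_{\widehat\lambda},\qquad \widehat\lambda=\operatorname{argmin}_{\lambda\in\Lambda}J_n(\lambda). \tag{4.1}$$

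The formulas printed in GP correspond to $S_c=0$. The choice $S_c=S_0$ is that of Galtchouk and Pergamenshchikov (2011); see (3.7) in the preprint version.

For efficiency one uses the Pinsker weights. Let

$$\omega(k,s)=\check x\left(\frac{(k+1)(2k+1)\,sT}{\pi^{2k}k}\right)^{1/(2k+1)} .$$

Take $\varepsilon=\varepsilon_T\to0$ with $1/\varepsilon=T^{o(1)}$, and $k^*=k_T^*\to\infty$ with $k^*=o(\ln T)$. For $1\le k\le k^*$, $1\le i\le\varepsilon^{-2}$ and $\omega=\omega(k,i\varepsilon)$, put

$$\lambda(j)=1\ \ (j\le j_0),\qquad \lambda(j)=\big(1-(j/\omega)^k\big)_+\ \ (j>j_0),\qquad j_0=[\omega/\ln(T+1)]. \tag{4.2}$$

In this family $\nu=T^{o(1)}$ and $\omega\le\check x(T/\varepsilon)^{1/3}<n$. Write $|\cdot|$ for the Euclidean norm and $|\lambda|_1=\sum\lambda(j)$. Since $\lambda(j)\ge(1-j/\omega)_+$, we have $|\lambda|^2\ge\omega/3-1$. Hence

$$|\lambda|_1\le\omega\le3|\lambda|^2+3. \tag{4.3}$$

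# 5 Main results

**Oracle inequality.**

**Theorem 5.1** *Assume **A)**. For all large $T$, any basis and any $\Lambda$ as in Sect. 4, all $0<\rho\le1/8$ and all $\vartheta\in\Theta$,*

$$\mathcal R_\vartheta(\widehat S_*)\le\frac{(1+\rho)^2(1+3\rho)}{1-2\rho}\min_{\lambda\in\Lambda}\mathcal R_\vartheta(\widehat S_\lambda)+\frac{C(\nu+\sqrt T/T_0)}{\rho T}.$$

***Remark 5.1*** In the setting of Remark 2.1 the remainder is at most $C\nu/(\rho T)$. This gives Theorems 5.1 and 5.2 of GP, whose remainder is constrained only as $T\to\infty$. The leading constant here is smaller, and no condition on $\max_\Lambda|\lambda|_1$ is needed.

**Adaptive efficiency.** Put $\iota=2k/(2k+1)$ and

$$l_*(r)=(2k+1)\,r^{1-\iota}\left(\frac{k}{\pi(k+1)(2k+1)}\right)^{\iota},\qquad \mathbf J_\vartheta=\int_{x_0}^{x_1}\frac{b^2(x)}{q_\vartheta(x)}\,dx .$$

Note that $c\le\mathbf J_\vartheta\le C$. Let $\Xi_T$ be the set of all estimators based on $(y_t)_{0\le t\le T}$.

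**Theorem 5.2** *For every integer $k\ge1$ and every $r>0$,*

$$\liminf_{T\to\infty}T^\iota\inf_{\widehat S\in\Xi_T}\sup_{\vartheta\in\Theta_{k,r}}\mathbf J_\vartheta^{-\iota}\mathcal R_\vartheta(\widehat S)\ge l_*(r).$$

*This remains true when $b$ is fixed at any element of $\mathcal B$.*

**Theorem 5.3** *Assume **A)**. In (4.1) use the trigonometric basis, the weights (4.2), and $\rho=\rho_T\to0$ with $1/\rho=T^{o(1)}$. Let $k\ge1$ be an integer and $r>0$. Take $S_c=S_0$ or, more generally, any $S_c$ with*

$$\sum_jj^{2k}\Big(\int_{x_0}^{x_1}(S_0-S_c)\phi_j\Big)^2<\infty. \tag{5.1}$$

*Then*

$$\limsup_{T\to\infty}T^\iota\sup_{\vartheta\in\Theta_{k,r}}\mathbf J_\vartheta^{-\iota}\mathcal R_\vartheta(\widehat S_*)\le l_*(r).$$

The procedure uses none of $k$, $r$ and $b$. Since $\widehat S_*\in\Xi_T$, the two bounds give the main theorem.

**Theorem 5.4** *Under the conditions of Theorem 5.3,*

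$$\lim_{T\to\infty}\frac{\inf_{\widehat S\in\Xi_T}\sup_{\vartheta\in\Theta_{k,r}}\mathbf J_\vartheta^{-\iota}\mathcal R_\vartheta(\widehat S)}{\sup_{\vartheta\in\Theta_{k,r}}\mathbf J_\vartheta^{-\iota}\mathcal R_\vartheta(\widehat S_*)}=1 .$$

***Remark 5.2*** The following examples, which are not used in the proofs, show that the two omissions in GP must be repaired.

(i) *The pilot period cannot be arbitrarily short.* The values $l_T=T^{2/(1-\gamma)}$ and $\upsilon_T=T^{-1/3}$ satisfy the conditions printed in GP. They give $T_0\le1/T$, so $\widetilde q=T^{-1/6}$ and $\delta H\le2T^{1/3}$. Put $T'=T^{9/10}$ and apply Lemma A.2 with $\eta=1/\ln T$ and $d=T'/2$. Outside a negligible event, all thresholds are reached before time $T'$. So $\widehat S_*$ agrees there with an estimator in $\Xi_{T'}$, which we set to zero when some threshold is not reached. By Theorem 5.2 at horizon $T'$, the maximal risk of $\widehat S_*$ is at least $cT^{-9\iota/10}$.

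(ii) *A general $S_0$ requires centring.* Take $S=S_0=-x$, which is allowed if $M\ge x_*+1$, and $S_c=0$. The discrete Fourier coefficients of this function satisfy $(S,\phi_{2i})_n^2+(S,\phi_{2i+1})_n^2\ge c/i^2$ for $2i<n$. All weights (4.2) vanish beyond $T^{1/3+o(1)}$, so $\|\widehat S_*-S\|^2\ge T^{-1/3-o(1)}$. Condition (5.1) does cover the uncentred procedure when $S_0$ belongs to the periodic Sobolev space of order $k$ on $[x_0,x_1]$.

# 6 Properties of the model (3.2)

Products of vectors are taken coordinatewise, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. Let $F=S-S_c$. On $\Omega_T$,

$$\widehat\theta=\theta+\zeta+e,\qquad \theta_j=(F,\phi_j)_n,\quad \zeta_j=(\sigma\xi,\phi_j)_n,\quad |e|=\|g\|_n\le Ch .$$

Given $\mathcal F_{T_0}$, the vector $\zeta$ is centred Gaussian. Its covariance $V$ has eigenvalues $(\check x/n)\sigma_l^2$ and diagonal entries $V_j=(\check x/n)^2\sum_l\sigma_l^2\phi_j^2(z_l)$. Define

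$$P_\lambda=\sum_j\lambda^2(j)V_j,\qquad R_\lambda=|(1-\lambda)\theta|^2+P_\lambda .$$

By (3.3), on $\Omega_T$,

$$\|V\|_{\rm op}\le C/T,\qquad R_\lambda\ge c|\lambda|^2/T,\qquad |\widehat V_j-V_j|\le Ch_0/T. \tag{6.1}$$

For an absolutely continuous $f$, let $\bar f$ equal $f(z_l)$ on $(z_{l-1},z_l]$. The Cauchy–Schwarz inequality on each cell gives

$$\|f-\bar f\|\le(\check x/n)\|\dot f\|,\qquad\text{while}\qquad \|\bar f\|=\|f\|_n. \tag{6.2}$$

We also use the Gaussian Poincaré inequality (Boucheron et al. 2013, Theorem 3.20). If $\zeta\sim\mathcal N(0,V)$ and $G$ is continuously differentiable or Lipschitz, then

$$\operatorname{Var}G(\zeta)\le\|V\|_{\rm op}\,\mathbf E|\nabla G(\zeta)|^2. \tag{6.3}$$

**Proposition 6.1** *There are random variables $I$ and $Z\ge h$, with $\mathbf E_\vartheta Z^2\mathbf 1_{\Omega_T}\le C\nu/T$, such that on $\Omega_T$, for all $\lambda\in\Lambda$,*

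$$\big|\,\|\widehat S_\lambda-S\|-\sqrt{R_\lambda}\,\big|\le CZ, \tag{6.4}$$

$$|J_n(\lambda)-I-R_\lambda-\rho P_\lambda|\le CZ(\sqrt{R_\lambda}+Z)+D_\lambda,\qquad D_\lambda=\frac{Ch_0|\lambda|_1}T. \tag{6.5}$$

***Proof*** Let $u=\lambda\zeta-(1-\lambda)\theta$ and

$$A_\lambda=|u|^2-R_\lambda,\qquad B_\lambda=\langle u,\zeta\rangle-\sum_j\lambda(j)V_j .$$

Given $\mathcal F_{T_0}$, both variables are centred. Their gradients in $\zeta$ are $2\lambda u$ and $2\lambda\zeta-(1-\lambda)\theta$, each with mean square at most $4R_\lambda$. By (6.3), their conditional variances are at most $4\|V\|_{\rm op}R_\lambda$. Since $\Omega_T\subset\{\|V\|_{\rm op}\le C/T\}\in\mathcal F_{T_0}$, the variable

$$Z=h+\max_{\lambda\in\Lambda}\frac{|A_\lambda|+|B_\lambda|}{\sqrt{R_\lambda}}\qquad(0/0=0)$$

has the stated second moment. Moreover,

$$\big||u|-\sqrt{R_\lambda}\big|\le Z,\qquad |\lambda\zeta|\le|u|+\sqrt{R_\lambda}. \tag{6.6}$$

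By (6.2) applied to $F$, we have $\|\widehat S_\lambda-S\|=|u+\lambda e|+O(h)$. This proves (6.4).

Next,

$$J_n(\lambda)=|\zeta-u+(1-\lambda)e|^2-|\widehat\theta|^2+\sum_j\big(2\lambda(j)+\rho\lambda^2(j)\big)\widehat V_j .$$

Replacing $\widehat V_j$ by $V_j$ costs at most $D_\lambda$. After this replacement, expand the square and put $I=|\zeta|^2+2\langle\zeta,e\rangle-|\widehat\theta|^2$. The result is

$$I+R_\lambda+\rho P_\lambda+A_\lambda-2B_\lambda+O\big((|u|+|\lambda\zeta|)|e|+|e|^2\big).$$

Now (6.6) and $|e|\le CZ$ give (6.5). □

# 7 Sharp upper bound

For $J>0$ and $\omega=\omega(k,r/J)$, substitution gives

$$r\Big(\frac{\check x}{\pi\omega}\Big)^{2k}=\frac{k}{(k+1)(2k+1)}\,\frac{J\omega}{\check xT},\qquad \frac k{k+1}\,\frac{J\omega}{\check xT}=l_*(r)\Big(\frac JT\Big)^\iota. \tag{7.1}$$

**Proposition 7.1** *Under the conditions of Theorem 5.3, on $\Omega_T$ and uniformly in $\vartheta\in\Theta_{k,r}$,*

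$$\min_{\lambda\in\Lambda}R_\lambda\le(1+o(1))\,l_*(r)(\mathbf J_\vartheta/T)^\iota .$$

***Proof*** Take the weight (4.2) with indices $k$ and $i=[r/(\varepsilon\mathbf J_\vartheta)]$. It belongs to $\Lambda$ for large $T$. We have $\omega\sim\omega(k,r/\mathbf J_\vartheta)$, $j_0\to\infty$ and $j_0=o(\omega)$.

*Variance.* The weights are nonincreasing and $\phi_{2i}^2+\phi_{2i+1}^2=2/\check x$. Hence $\sum_j\lambda^2(j)\phi_j^2\le(1+|\lambda|^2)/\check x$. By (3.3) and convergence of Riemann sums,

$$P_\lambda\le(1+o(1))\frac{\mathbf J_\vartheta\,\omega}{\check xT}\int_0^1(1-t^k)^2dt=(1+o(1))\frac{2k^2}{(k+1)(2k+1)}\frac{\mathbf J_\vartheta\,\omega}{\check xT}.$$

*Bias.* Let $c_j$ be the Fourier coefficients of $F$ in $L^2[x_0,x_1]$, and let $F_n=\sum_{j\le n}c_j\phi_j$. Parseval's identity for $(S-S_0)^{(k)}$ and condition (5.1) give

$$\sum_jj^{2}c_j^2\le C,\qquad \sum_{j>j_0}j^{2k}c_j^2\le(1+o(1))\,r(\check x/\pi)^{2k}.$$

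The first bound and (6.2) yield

$$|\theta-(c_j)_{j\le n}|=\|F-F_n\|_n\le\|F-F_n\|+(\check x/n)\|\dot F-\dot F_n\|\le C/n=o(\omega^{-k}).$$

Since $1-\lambda(j)\le(j/\omega)^k\mathbf 1\{j>j_0\}$, the second bound now gives

$$|(1-\lambda)\theta|^2\le(1+o(1))\,r\big(\check x/(\pi\omega)\big)^{2k}.$$

Add the two contributions and apply (7.1). □

# 8 Proofs

## 8.1 Proof of Theorems 5.1 and 5.3

Let $y^*=\sup_{t\le T}|y_t|$. By (2.3), $\max_\lambda\|\widehat S_\lambda-S\|\le C(1+Ny^*)$. By Lemma A.1, the fourth moment of this bound is at most a power of $T$. The Cauchy–Schwarz inequality shows that $\Omega_T^c$ contributes $o(1/T)$ to the risk.

On $\Omega_T$, combine $J_n(\widehat\lambda)\le J_n(\lambda)$ with (6.5), using $0\le P_\lambda\le R_\lambda$ and $CZ\sqrt R\le\rho R+C^2Z^2/\rho$. For every $\lambda\in\Lambda$ we obtain

$$(1-\rho)R_{\widehat\lambda}-D_{\widehat\lambda}\le(1+2\rho)R_\lambda+D_\lambda+CZ^2/\rho. \tag{8.1}$$

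By (6.4),

$$\|\widehat S_*-S\|^2\le(1+\rho)R_{\widehat\lambda}+\frac{CZ^2}\rho,\qquad R_\lambda\le(1+\rho)\|\widehat S_\lambda-S\|^2+\frac{CZ^2}\rho. \tag{8.2}$$

For arbitrary weights, $|\lambda|_1\le\sqrt n|\lambda|$ and (6.1) give $D_\lambda\le\rho R_\lambda+Cn/(\rho TT_0)$. Insert this on both sides of (8.1), apply (8.2), and take expectations. Since $n\le C\sqrt T$, Theorem 5.1 follows.

For the weights (4.2), the bounds (4.3) and (6.1) give $D_\lambda\le Ch_0(R_\lambda+Z^2)$. As $h_0$ and $\rho$ tend to zero, (8.1) and (8.2) imply

$$\|\widehat S_*-S\|^2\le(1+o(1))\min_\lambda R_\lambda+CZ^2/\rho\quad\text{on }\Omega_T .$$

Take expectations and use Proposition 7.1 together with $\nu/(\rho T)=T^{-1+o(1)}=o(T^{-\iota})$. This proves Theorem 5.3. □

## 8.2 Proof of Theorem 5.2

Fix $b\in\mathcal B$ and $0<r'<r$. Let $q_0$ and $\mathbf J_0$ correspond to $(S_0,b)$. Choose a nonzero $\psi\in C^\infty(\mathbb R)$, supported in $(x_0,x_1)$, with $\psi^2\le b^2/q_0$. The number $J=\|\psi\|^2$ can be taken arbitrarily close to $\mathbf J_0$. With the trigonometric basis and $\omega=\omega(k,r'/J)$, define for $\mu=(\mu_j)_{1\le j<\omega}$

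$$f_\mu=\psi\sum_{j<\omega}s_j\mu_j\phi_j,\qquad s_j^2=\frac{(\omega/j)^k-1}T .$$

*The prior.* Consider the norm $Q(\mu)=(\|f_\mu\|_W^2+\sqrt\omega\,\|f_\mu\|^2)^{1/2}$. Leibniz's rule and $T\asymp\omega^{2k+1}$ give

$$Q^2(\mu)\le C\sum_j(j^{2k}+\sqrt\omega)s_j^2\mu_j^2\le C|\mu|^2/\omega. \tag{8.3}$$

By Leibniz's rule and the Riemann–Lebesgue lemma, as $j\to\infty$,

$$\|\psi\phi_j\|^2\to J/\check x,\qquad \|\psi\phi_j\|_W^2\sim(\pi j/\check x)^{2k}J/\check x. \tag{8.4}$$

Let $p_0$ be the standard Gaussian density. Since $\sqrt\omega\sum s_j^2=O(\omega^{1/2-k})$, (8.4) and (7.1) give

$$\int Q^2p_0=\frac{J\omega}{\check xT}\Big(\frac{\pi\omega}{\check x}\Big)^{2k}\int_0^1(t^k-t^{2k})\,dt+o(1)=r'+o(1).$$

By (6.3) and (8.3), the variance of $Q$ under $p_0$ is $O(1/\omega)$. So $Q\to\sqrt{r'}$ in probability.

Fix a smooth $\beta:[0,\infty)\to[0,1]$ that equals $1$ on a neighbourhood of $[0,\sqrt{r'}]$ and $0$ on $[\sqrt r,\infty)$. Then $\int\beta^2(Q)p_0\to1$. Our prior is the smooth, compactly supported density

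$$p=\beta^2(Q)\,p_0\Big/\int\beta^2(Q)\,p_0 .$$

On its support, $f_\mu\in W^0_{k,r}$ and $\|f_\mu\|^2\le r/\sqrt\omega$. Thus $\vartheta=(S_0+f_\mu,b)$ belongs to $\Theta_{k,r}$. The formula for the invariant density shows that $q_\vartheta/q_0\to1$ and $\mathbf J_\vartheta\to\mathbf J_0$, uniformly on the support.

*Information.* Let $\partial_a$ denote the derivative in $\mu$ along a vector $a$. Since $|\partial_aQ|\le Q(a)$, (8.3) gives, uniformly in $a$,

$$\int_{p>0}\frac{(\partial_ap)^2}p\le(1+o(1))\int\big(2\dot\beta(Q)\partial_aQ-\beta(Q)\langle a,\mu\rangle\big)^2p_0\le(1+o(1))|a|^2. \tag{8.5}$$

Let $\mathbf P_\mu$ be the law of the path on $[0,T]$ under $(S_0+f_\mu,b)$. Since $f_\mu/b$ is bounded, Girsanov's theorem gives

$$L_\mu=\frac{d\mathbf P_\mu}{d\mathbf P_0}=\exp\Big(\int_0^T\frac{f_\mu}{b^2}(y_t)\big(dy_t-S_0(y_t)dt\big)-\frac12\int_0^T\frac{f_\mu^2}{b^2}(y_t)\,dt\Big).$$

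Under $\mathbf P_\mu$ the score $\partial_a\ln L_\mu=\int_0^T(f_a/b)(y_t)\,dW_t$ is centred. Take expectations in Lemma A.1 with $\varphi=f_a^2/b^2$, and use $\psi^2q_0\le b^2$. Uniformly in $a$ and on the support of $p$,

$$\mathbf E_\mu(\partial_a\ln L_\mu)^2\le(1+o(1))\,T\int\frac{f_a^2}{b^2}q_0\le(1+o(1))\,T\sum_js_j^2a_j^2. \tag{8.6}$$

*The van Trees argument.* Let $\overline{\mathbf E}$ be the joint expectation over $\mu\sim p$ and the path. Fix $x$ and put $\Delta=\widehat S(x)-S_0(x)-f_\mu(x)$. We may assume $\overline{\mathbf E}\Delta^2<\infty$. Integration by parts in $\mu$ gives

$$\overline{\mathbf E}\big[\Delta\,\partial_a\ln(pL_\mu)\big]=f_a(x).$$

The scores of $p$ and $L_\mu$ are orthogonal, because the latter is centred given $\mu$. By the Cauchy–Schwarz inequality, (8.5) and (8.6),

$$f_a^2(x)\le(1+o(1))\,\overline{\mathbf E}\Delta^2\,\sum_j(1+Ts_j^2)a_j^2 .$$

Choose $a_j=s_j\psi(x)\phi_j(x)/(1+Ts_j^2)$ and integrate the resulting bound over $x$. Uniformly in $\widehat S$,

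$$(1+o(1))\,\overline{\mathbf E}\|\widehat S-S\|^2\ge\sum_{j<\omega}\frac{s_j^2\|\psi\phi_j\|^2}{1+Ts_j^2}=\frac1T\sum_{j<\omega}\Big(1-\frac{j^k}{\omega^k}\Big)\|\psi\phi_j\|^2\sim\frac k{k+1}\frac{J\omega}{\check xT}.$$

By (7.1), the last expression is $l_*(r')(J/T)^\iota$. So the lower limit in Theorem 5.2 is at least $l_*(r')(J/\mathbf J_0)^\iota$. Let $r'\to r$ and $J\to\mathbf J_0$. □

# Conclusion

The efficiency of the sequential procedure depends on ergodicity only through Lemma A.1. That lemma controls the stopping rules in the upper bound and the Fisher information in the lower bound. The Gaussian Poincaré inequality also serves on both sides: it controls the selection of the weights and keeps the prior inside the Sobolev ball at no asymptotic cost. In both bounds the constant comes from the identities (7.1).

# A Appendix

We use two standard facts from Revuz and Yor (1999, Chaps. IV and VI). Itô's formula holds for $C^1$ functions with a locally absolutely continuous derivative. A continuous local martingale $X$ with $X_0=0$ satisfies

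$$\mathbf P\Big(\sup_{s\le t}|X_s|\ge x,\ \langle X\rangle_t\le v\Big)\le2e^{-x^2/(2v)}. \tag{A.1}$$

## A.1 Occupation times

**Lemma A.1** *For $\vartheta\in\Theta$ and $x>0$ we have $\mathbf P_\vartheta(y^*>x)\le CTe^{-x}$. In particular, $\mathbf E_\vartheta y^*\le C\ln T$.*

*For every bounded Borel $\varphi$ vanishing outside $K$, there is a function $v$ with $\sup|v|\le C\|\varphi\|_{L^1}$ such that, for $0\le s\le t\le T$,*

$$\Big|\int_s^t\varphi(y_u)\,du-(t-s)\int\varphi q+\int_s^tv(y_u)\,dW_u\Big|\le C\|\varphi\|_{L^1}\,y^* .$$

***Proof*** Let $\mathcal LU=S\dot U+b^2\ddot U/2$. By (2.1), $\mathcal L\cosh\le C$. So $\cosh y_t+C(T-t)$ is a nonnegative supermartingale on $[0,T]$, and the maximal inequality gives the tail bound.

Put $m=\int\varphi q$, so that $|m|\le C\|\varphi\|_{L^1}$. Define $U$ by

$$\dot U(x)=\frac2{b^2(x)q(x)}\int_{-\infty}^x(\varphi-m)q=-\frac2{b^2(x)q(x)}\int_x^\infty(\varphi-m)q .$$

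Since $(b^2q)'=2Sq$, we have $\mathcal LU=\varphi-m$ almost everywhere. Also $|\dot U|\le C\|\varphi\|_{L^1}$. On a fixed compact interval containing $K$ and $0$ this follows from $q\ge c$, and outside that interval it follows from (2.2). Apply Itô's formula to $U(y_t)$ and take $v=b\dot U$. □

**Lemma A.2** *Suppose that $N$ is at most a power of $T$. Let $\eta=\eta_T\to0$ and $d=d_T$ be positive, with $\eta^2\min(l_T,d)/\ln T\to\infty$. Outside a negligible event,*

$$\max_{j\le N}\ \sup_{t_{j-1}\le t\le t_j}|y_t-y_{t_{j-1}}|\le\eta h. \tag{A.2}$$

*Let $z\in[x_0,x_1]$, $h\le a\le\eta$ and $0\le i<m\le N$ with $t_m-t_i\ge d$. Outside an event that is negligible uniformly in these parameters,*

$$\sum_{i<j\le m}\chi_j(z,a)=2a(m-i)\big(q(z)+O(\eta)\big). \tag{A.3}$$

***Proof*** Put $\kappa=\eta^2\min(l_T,d)$. By Lemma A.1, the event $\{y^*>\kappa\}$ is negligible. Off this event, the drift over one step is at most $C\delta\kappa\le C\eta^2h^2\le\eta h/2$. By (A.1), the martingale part exceeds $\eta h/2$ during a given step with probability at most $2e^{-c\kappa}$. Summing over the $N$ steps proves (A.2).

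Let $\varphi_\pm(x)=\mathbf 1\{|x-z|\le(1\pm\eta)a\}$. Under (A.2),

$$\int_{t_i}^{t_m}\varphi_-(y_t)\,dt\le\delta\sum_{i<j\le m}\chi_j(z,a)\le\int_{t_i}^{t_m}\varphi_+(y_t)\,dt .$$

Apply Lemma A.1 to both integrals. We have $\int\varphi_\pm q=2a(q(z)+O(\eta))$, and the error term is at most $Ca\kappa\le Ca\eta(t_m-t_i)$. By (A.1), each stochastic integral exceeds $a\eta(t_m-t_i)$ in absolute value with probability at most $2e^{-c\kappa}$. □

## A.2 Proof of Proposition 3.2

By **A)** we can choose $\eta=o(\upsilon_T)$ so that Lemma A.2 applies with $d=T_0$. Then $h\le h_0\le\eta$. We work on the event where (A.2) holds and where (A.3) holds at every $z_l$ for $(a,i,m)=(h_0,0,N_0)$ and $(h,N_0,N)$. Removing $2n$ further uniformly negligible events below gives $\Omega_T$.

*Thresholds.* By (A.3), $\widetilde q(z_l)=\widehat q(z_l)=q(z_l)+O(\eta)$. Hence

$$\delta H_l=(1+o(1))\,2hTq(z_l)\asymp1/h .$$

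Together with (3.1), this is the first part of (3.3). Moreover,

$$\sum_{N_0<j\le N}\chi_j(z_l,h)-H_l=h(N-N_0)\big(\upsilon_T+O(\eta)\big)\ge1,$$

so $\mathbf G_*$ occurs. Similarly $2N_0h_0\widehat q(z_l)\ge H_0+1$, so $\tau(z_l)<N_0$.

*The remainder $g$.* Let $w(t)=w_j(z_l)$ on $(t_{j-1},t_j]$ for $N_0<j<N$, and $w(t)=0$ elsewhere. Then

$$Y_l-\sigma_l\xi_l=\frac1{\delta H_l}\Big(\int w(t)S(y_t)\,dt+X_l\Big),\qquad X_l=\int w(t)\big(b(y_t)-b(z_l)\big)dW_t .$$

By (A.2), $|y_t-z_l|\le2h$ whenever $w(t)\neq0$. Thus $\langle X_l\rangle\le Ch^2\delta H_l\le Ch$. By (A.1), $|X_l|\le1$ outside an event of probability at most $2e^{-c/h}$. Since $\int w\,dt=\delta H_l+O(\delta)$,

$$|g_l|\le\int_{z_l-2h}^{z_l+2h}|\dot S|+Ch .$$

No point lies in more than three of these intervals. The Cauchy–Schwarz inequality and (2.1) give $\|g\|_n\le Ch$, which is (3.2). Changing the last weight within $[0,1]$ moves $Y_l$ by at most $h$, by (A.2) and (2.3), and so preserves this bound.

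*The variance estimator.* By Itô's formula,

$$(\Delta_jy)^2=\int_{t_{j-1}}^{t_j}\big(b^2(y_t)+2(y_t-y_{t_{j-1}})S(y_t)\big)dt+2\int_{t_{j-1}}^{t_j}(y_t-y_{t_{j-1}})b(y_t)\,dW_t .$$

The estimator $\widehat b(z_l)$ uses $\lceil H_0\rceil$ steps, and $\delta H_0=1/(h_0\ln(T+1))$. On these steps the first integrand is $b^2(z_l)+O(h_0)$. Since $1/H_0\le h_0$, the time integrals contribute $b^2(z_l)+O(h_0)$ to $\widehat b(z_l)$.

The steps are selected predictably. So the stochastic integrals contribute the terminal value of a martingale whose quadratic variation, on our event, is at most $Ch^2h_0\ln(T+1)$. By (A.1) and $h_0\ge h$, this value is at most $h_0$ in modulus outside an event of probability at most $2\exp(-c\sqrt T/\ln(T+1))$. Hence $|\widehat b(z_l)-b^2(z_l)|\le Ch_0$, which is the second part of (3.3). □
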